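# Unused Dimensions Absorb Target Anisotropy in Wide JEPA World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang et al. (2026) correct the planning cost of a JEPA world model by learning a Gaussian target with fixed trace and condition number at most $\kappa$. They characterize its optima for square linear encoders as noise vanishes in a fixed dimension. We determine how far that characterization extends. The obstacle is that training can assign the large target variances to coordinates that the encoder does not use.

For any data and any model class closed under invertible linear maps of the latent space, the optimal coordinate-averaged objective at width $D$ and fixed weight $\lambda$ is within $O(D^{-1/2})$ of the rescaled isotropic optimum with weight $\kappa\lambda$. This rate is tight. Under a lower bound on relative prediction error, the normalized latent costs of optimal models also agree on average with those of near-optimal isotropic models.

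In high-dimensional linear Gaussian systems we find sharp thresholds. One spare coordinate can undo the zero-regret example of Kang et al. at every fixed $\lambda$. For square encoders and bounded noise spectra, their selection rule holds at noise levels $o(\lambda/D)$ and can fail at order $\lambda/D$. At a small fixed ratio of noise to $\lambda$, every fixed $\kappa>1$ gives optimal encoders of rank $\Theta(\sqrt D)$ on their covariance family. Planning to random goals is then no better than doing nothing, to leading order.

## 1 Introduction

A JEPA world model plans by comparing a predicted representation with the representation of a goal. LeWorldModel (LeWM; Maes et al., 2026) uses the cost

$$J_z(U)=\|\hat z_H(U)-z_g\|^2$$

for an action sequence $U$ of length $H$. It avoids collapse with SIGReg (Balestriero and LeCun, 2025), which tests random one-dimensional projections of the features against a standard Gaussian.

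Kang et al. (2026) show that this combination weights state errors by the inverse state covariance and can therefore select the wrong plan. Their remedy, $\Lambda$Reg, applies SIGReg to $\Lambda^{-1/2}z$ and learns $\Lambda$ in

$$\mathcal T_{D,\kappa}=\{\Lambda=\operatorname{diag}(v_1,\dots,v_D)\succ0:\ \operatorname{tr}\Lambda=D,\ \operatorname{cond}\Lambda\le\kappa\}.$$

In their analysis, the features follow the target and the most predictable directions receive the large variances. On a family of two-level state covariances, this removes the planning regret.

That analysis of training optima assumes a linear encoder, equal latent and state dimensions, and noise below an unspecified dimension-dependent level. Can these restrictions be removed?

We show that the last two cannot, for a reason that also applies to nonlinear models. A coordinate that is identically zero has no prediction error, so it is the cheapest place for a large target variance. Placing variance there lowers the target on all coordinates in use. This reduces the prediction loss without changing their relative weights. The regularizer objects only weakly, because confining a representation to $k$ directions costs $O(1/k)$ at any width.

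Our contributions are the following.

- **A bound for nonlinear models.** For classes closed under invertible latent maps, we bound how much any family of Gaussian targets can gain over an isotropic target with a different weight (Theorem 1). For $\Lambda$Reg at fixed $\lambda$, the bound is $O(D^{-1/2})$, and a linear example attains this rate.
- **The range of the linear theory.** In large state dimension and at vanishing noise, we find how many spare coordinates restore the inverse-covariance metric (Theorem 2). For square encoders, we extend the selection rule to growing dimension and find its exact failure point on a subfamily of the two-level examples (Theorem 3).
- **Collapse caused by target learning.** On the two-level family, at noise well above $\lambda/D$ but small relative to $\lambda$, optimal encoders discard almost all of the state (Theorem 4). This includes a system in which isotropic training has zero regret (Corollary 2).

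## 2 Related Work

**Anisotropic targets.** Kang et al. (2026) is the closest work. We use their expected finite-batch statistic, their reduction for square encoders, and their covariance family. Rescaling a model together with its target is the idea of their Proposition 3. Their Proposition 4 finds two-level target spectra at small noise in fixed dimension. Their Corollary 1 keeps the effective dimension of the *target* proportional to $D$, and they note that feature covariance also depends on the encoder. Theorem 4 shows that the optimal *features* can have rank of order $\sqrt D$.

**Sensitivity of sliced regularizers.** Most projections of many high-dimensional distributions are nearly Gaussian (Diaconis and Freedman, 1984). Das and Chaudhari (2026) show that SIGReg barely detects rescaled Gaussians of deficient rank. DreamJEPA (2026, Appendix E) reports the same loss of sensitivity with width. Lemma 1 extends this observation to arbitrary feature laws. It combines the kernel form of SIGReg (Zimmermann et al., 2025) with a random projection in the manner of Johnson and Lindenstrauss (1984). Our subject is how a learned target exploits this weakness at global optima.

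**Identifiability.** Klindt et al. (2026) prove linear recovery of Gaussian states when the features are exactly Gaussian and the dimensions match. Zhang et al. (2026) treat controlled systems under a spectral separation condition. An exact Gaussian constraint excludes unused coordinates, so we keep the finite penalty used in training.

## 3 Analysis: Target Anisotropy and Latent Width

We write $\langle X\rangle=\operatorname{tr}X/D$ for $D\times D$ matrices. Proofs for this section are in Appendices A and B.

### 3.1 The objective in standardized coordinates

Fix a batch size $N>2$ and finitely many knots $t_j\ge0$ with weights $w_j\ge0$, and put $w=\sum_jw_j$. If $u\in\mathbb R^D$ has characteristic function $\phi$, the expected SIGReg statistic of an independent batch is

$$\mathcal R(u)=\mathbb E_\omega\sum_jw_j\Big[1+(N-1)|\phi(t_j\omega)|^2-2Ne^{-t_j^2/2}\operatorname{Re}\phi(t_j\omega)+Ne^{-t_j^2}\Big]\ge0,\tag{1}$$

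where $\omega$ is uniform on the unit sphere.

A *model* consists of an encoder $z=f(o)$ and a predictor of the next representation from past representations and actions. All observations have the same marginal law, and features and predictions have finite second moments.

A nonempty model class is *linearly closed* if it is preserved by $z\mapsto Tz$ for every invertible $T$, with the predictor conjugated accordingly. This holds when the encoder ends with an unconstrained linear layer and the predictor begins and ends with one.

We average the prediction loss over coordinates, as in the implementation of Kang et al. Let $u=\Lambda^{-1/2}z$. Let $C$ be its covariance and $E$ the second-moment matrix of its prediction error. The objective and its isotropic comparator are

$$\mathcal L(u,\Lambda)=\langle\Lambda E\rangle+\lambda\mathcal R(u),\qquad \mathcal I_v(u)=v\langle E\rangle+\lambda\mathcal R(u).\tag{2}$$

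In a linearly closed class, $u$ and $\Lambda$ can be chosen independently. The objective $\mathcal I_v/v$ is the LeWM objective with weight $\lambda/v$.

### 3.2 Reduction to isotropic training

The following lemma bounds the cost of moving a representation into $k$ coordinates.

**Lemma 1 (Cost of compression).** Let $D\ge11$, let $J$ project onto $k$ coordinates, and let $O$ be a uniformly random orthogonal matrix. For every random vector $u$,

$$\mathbb E_O\,\mathcal R\big(\sqrt{D/k}\,JOu\big)\le\mathcal R(u)+\epsilon_k,$$

where $\epsilon_k=18Nw/k$ for $k<D$ and $\epsilon_D=0$.

Let $\mathcal T$ be any nonempty family of diagonal targets whose entries are at least $v_0>0$. Let $\bar v_k$ be the infimum over $\mathcal T$ of the mean of the $k$ smallest entries.

Let $e_0>0$ bound $\langle E\rangle$ along some minimizing sequence of $\mathcal I_{v_0}$. Shrinking a model toward zero shows that $e_0=1+\lambda\mathcal R(0)/v_0$ is always allowed. This value does not depend on $D$.

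**Theorem 1 (Reduction to an isotropic target).** For $D\ge11$ and every linearly closed class,

$$0\le\inf\mathcal L-\inf\mathcal I_{v_0}\le\Delta:=\min_{1\le k\le D}\big[(\bar v_k-v_0)e_0+\lambda\epsilon_k\big].$$

If $(u,\Lambda)$ is $\varepsilon$-optimal for $\mathcal L$, then $u$ is $(\Delta+\varepsilon)$-optimal for $\mathcal I_{v_0}$.

Suppose also that this model has an error floor $E\succeq\gamma C$ with $\gamma>0$, and put $\delta=(\Delta+\varepsilon)/\gamma$. For any jointly distributed outcome and goal, each with the training marginal,

$$\frac1D\,\mathbb E\,\Big|\,\|z-z_g\|^2-v_0\|u-u_g\|^2\,\Big|\le4\delta.\tag{3}$$

The error floor holds for every model if the squared maximal correlation between the next observation and the preceding observations and actions is at most $1-\gamma$.

Equation (3) also limits changes in ranking. By Markov's inequality, the probability that $z$ reverses two outcomes whose costs $v_0\|u-u_g\|^2$ differ by more than $hD$ is at most $8\delta/h$.

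The theorem covers prescribed targets as well. If the smallest variance of a fixed target occurs $k$ times, then $\Delta\le18\lambda Nw/k$, however the other variances are designed.

**Corollary 1 (Concentration on small-variance coordinates).** For $\mathcal T_{D,\kappa}$ with $\kappa>1$ and $v_0=1/\kappa$,

$$\Delta\le9\sqrt{\lambda Nwe_0/D}+e_0/D.$$

Suppose an $\varepsilon$-optimal model has the error floor and $\langle C\rangle>0$, and set

$$\theta=\frac{2\kappa^2\delta}{(\kappa-1)\langle C\rangle}.$$

Then some set of at most $\theta D$ coordinates, all with below-average target variance, carries at least a fraction $1-\theta$ of the variance of $z$.

Fix $\lambda$ and $\kappa$, take $\varepsilon=O(D^{-1/2})$, and suppose $\gamma$ and $\langle C\rangle$ stay bounded away from zero. Almost all feature variance then lies in $O(\sqrt D)$ coordinates. In the sense of (3), the latent cost approaches that of a near-optimal LeWM model with weight $\kappa\lambda$.

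## 4 Sharp Thresholds in the Linear Gaussian Model

### 4.1 Training model

For $u\sim\mathcal N(0,C)$, Eq. (1) becomes $\mathcal R(C)=\mathbb E\,r_N(\omega^\top C\omega)$, where

$$r_N(s)=\sum_jw_j\big[1+(N-1)e^{-t_j^2s}-2Ne^{-t_j^2(s+1)/2}+Ne^{-t_j^2}\big].$$

We assume $r_N'(0)<0$, as do Kang et al. Their Lemma 2 and its proof give $q\in(0,1)$ such that $r_N$ strictly decreases on $[0,q]$, strictly increases on $[q,\infty)$, and has $c_N:=r_N''(q)>0$.

Let the state have dimension $d\le D$, fix $\alpha\in(0,1)$, and draw $x,a,\xi$ independently with

$$x'=\alpha x+a+\xi,\quad x\sim\mathcal N(0,\Sigma),\quad \xi\sim\mathcal N(0,\eta W),\quad a\sim\mathcal N\big(0,(1-\alpha^2)\Sigma-\eta W\big).$$

Here $\Sigma,W\succ0$. We put $R=\Sigma^{-1/2}W\Sigma^{-1/2}$ and require $0<\eta\|R\|<1-\alpha^2$.

Every linear encoder $A\in\mathbb R^{D\times d}$, including a singular one, has the exact conditional-mean predictor $\alpha z+Aa$. With $B=\Lambda^{-1/2}A\Sigma^{1/2}$, training minimizes

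$$\eta\langle\Lambda BRB^\top\rangle+\lambda\mathcal R(BB^\top),\qquad\Lambda\in\mathcal T_{D,\kappa}.\tag{4}$$

The minimum exists by coercivity. The planner uses the state metric $M=A^\top A$.

Planning starts from $x_0=0$ with $\|a_t\|\le\bar u$. The reachable terminal means form the ball of radius $\ell=\bar u\sum_{j<H}\alpha^j$. Regret is the excess of $\mathbb E\|x_H-x_g\|^2$ over its minimum among feasible action sequences.

The *two-level family* has

$$W=I,\qquad\Sigma=\frac{I+(c-1)P}{Z},\qquad Z=1+\rho(c-1),\tag{5}$$

where $P$ is an orthogonal projection of rank $\rho d$, $0<\rho<1$, and $c\ge1$.

For $D=d$, Eq. (4) is the reduced objective of Kang et al. up to normalization. Their construction has a transition matrix that tends to $\alpha I$ as $\eta\downarrow0$. For $c>1$, their Appendix E gives two conclusions in that limit:

- Isotropic training has $M\to q\Sigma^{-1}$. Its limiting regret is positive when $\|x_g\|>\ell$ and $x_g$ is not an eigenvector of $\Sigma$.
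- Target learning with $\kappa=c$ has $M\to qI$ and zero limiting regret.

### 4.2 Spare coordinates

We first keep their limit $\eta\downarrow0$ and change only the width.

**Theorem 2 (Width threshold).** There is $d_0$, depending only on the statistic, such that the following holds for $D\ge d\ge d_0$. Fix $\lambda>0$, $\kappa>1$, and $R$ with eigenvalues $r_1\le\dots\le r_d$. Suppose

$$\kappa(D-d)\,r_1>\sum_{i=1}^d(r_i-r_1),\tag{6}$$

and put $v=D/(d+\kappa(D-d))$. For all sufficiently small $\eta$, the optimal metrics of (4) are exactly $v$ times the optimal metrics of isotropic training at width $D$ and weight $\lambda/v$. As $\eta\downarrow0$, they satisfy

$$M/\operatorname{tr}M\longrightarrow\Sigma^{-1}/\operatorname{tr}\Sigma^{-1}.$$

If (6) is strictly reversed, no limit point of the optimal metrics is proportional to $\Sigma^{-1}$.

The proof is in Appendix C. In family (5), take $\operatorname{rank}P=d-1$ and $\kappa=c>1$. Condition (6) reads $c(D-d)>c-1$. Thus the limiting regret is zero at $D=d$ and equals the isotropic regret at $D=d+1$. No fixed choice of $\lambda$ changes this.

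### 4.3 The range of the selection rule

For the rest of this section, $D=d$. Following Kang et al., write

$$A\Sigma^{1/2}=OK^{1/2},\qquad L=O^\top\Lambda O\in\mathcal S_{D,\kappa}:=\{L\succ0:\langle L\rangle=1,\ \operatorname{cond}L\le\kappa\},$$

with $O$ orthogonal. Their *selection rule* (Proposition 2) concerns $\eta\downarrow0$ at fixed $D$. It says that optimal encoders are invertible, that $K-qL\to0$, and that $L$ asymptotically minimizes $\langle LR\rangle$.

By the *joint limit* we mean any sequence with $D\to\infty$ and $\eta/\lambda\to0$. The statistic, $\kappa$, $c$, and $\rho$ stay fixed, and the spectrum of $R$ stays in a compact subset of $(0,\infty)$. All conclusions hold for every choice of global minimizers. The relevant parameter is

$$\beta=\frac{\eta D}{\lambda\,q\,c_N}.$$

**Theorem 3 (Noise threshold).** Consider the joint limit.

**(a)** If $\beta\to0$, optimal encoders are eventually invertible, $\|K-qL\|_{\rm op}\to0$, and $\langle LR\rangle-\min_{L'\in\mathcal S_{D,\kappa}}\langle L'R\rangle\to0$.

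**(b)** Take family (5) with $\kappa=c>1$ and $\rho\le\min\{1/2,\,1/(c-1)\}$. Suppose $\beta\to\beta_\infty\in(0,\infty)$, and put

$$\beta_c=\frac{4\rho}{1+\rho(c-1)}.$$

If $\beta_\infty<\beta_c$, then $\langle(L-\Sigma)^2\rangle\to0$ and $\langle(M-qI)^2\rangle\to0$. If $\beta_\infty>\beta_c$, then $\liminf\langle(L-\Sigma)^2\rangle>0$.

In part (b), $\Sigma$ is the unique minimizer of $\langle LR\rangle$, so $\beta_c$ is the point at which training abandons the predicted target. In the summed-loss convention of the theory of Kang et al., whose weight is $\lambda_T=\lambda D/2$, the critical noise has order $\lambda_T/D^2$.

### 4.4 Collapse and planning regret

At larger $\beta$, training creates unused coordinates by discarding parts of the state.

**Theorem 4 (Collapse of optimal encoders).** Fix $\kappa>1$ and consider the joint limit.

**(a)** In family (5), if $\beta\to\infty$, then $\operatorname{rank}A=\Theta(D/\sqrt\beta)$. The constants depend only on $\kappa,c,\rho$.

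**(b)** Let $\Sigma=W=I$, and suppose $\zeta:=\beta(\kappa-1)\to\zeta_\infty\in(0,\infty]$. If $\zeta_\infty<4$, optimal encoders are eventually invertible. If $\zeta_\infty>4$, then $M$ is eventually a multiple of an orthogonal projection of rank

$$k=(1+o(1))\,\frac{\kappa D}{\kappa-1+\sqrt\zeta}.$$

In this case the target has $k$ equal small entries and $D-k$ equal large entries. Every feature with the large target variance is identically zero.

**(c)** If $\Sigma=W=I$ and $\beta\to\infty$, then

$$\min\mathcal L-\min\mathcal I_{1/\kappa}=(1+o(1))\,\frac2\kappa\sqrt{\frac{(\kappa-1)\,q^3c_N\,\lambda\eta}{D}}.$$

Part (a) holds along every admissible sequence, so its bounds hold whenever $\eta/\lambda$ is small enough and $\beta$ is large enough. At a small fixed $\eta/\lambda$, the rank is therefore $\Theta(\sqrt D)$.

In part (c), we may take $\gamma=\eta$ and $e_0=(1+o(1))q\eta$. Both the objective gap and the number of coordinates in Corollary 1 are therefore tight, up to factors depending on $\kappa$ and the statistic.

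**Corollary 2 (Regret of every latent planner).** In the setting of Theorem 4(a), draw $x_g\sim\mathcal N(0,\Sigma)$ and let $\ell=\Omega(\sqrt D)$. The zero action sequence has expected regret $G_0=\Theta(D)$. Every open-loop planner that sees the goal only through $Ax_g$ has expected regret at least

$$\big(1-O(\beta^{-1/2})\big)G_0.$$

For $c=1$, the Euclidean planner of every isotropic optimum, at the same $\eta$ and $\lambda$, eventually has zero regret for every goal.

The radius $\ell$ may be so large that almost all goals are reachable. Changing the planning metric cannot help, because the encoder has removed the necessary information. Theorems 3 and 4 and Corollary 2 are proved in Appendix D.

## 5 Relation to the Reported Experiments

**Feature spectra.** At $D=192$, Kang et al. report between 95 and 124 coordinates with above-average target variance, and feature effective ranks between 74 and 111. In TwoRoom at $\kappa=1.25$, the 100th feature eigenvalue is $0.009$ times the mean. If the feature covariance were proportional to that target, the ratio would be at least $0.8$. Nearly unused directions are thus present. Whether they receive the large target variances is not reported.

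**Two tests.** Our mechanism predicts that feature variance is smaller on coordinates with larger target variance. It also suggests comparing with LeWM at weight $\lambda/\min_iv_i$, which lies between $\lambda$ and $\kappa\lambda$. Their baseline uses the same $\lambda$ as $\Lambda$Reg.

**Scope.** We ran no experiments and do not claim that this mechanism explains their measured gains. The results concern optima and near-optima of the expected objective without weight decay. The constants in Corollary 1 are too large to be informative at $D=192$. Equation (3) controls average costs of encoded outcomes, and does not control rollouts or exact planning minimizers.

## 6 Conclusion

A trace constraint fixes the total target variance but does not require the encoder to use it. In wide, linearly closed models at fixed weight, this makes the optimal $\Lambda$Reg objective approach that of reweighted isotropic training. In the linear examples, it restores the original metric after one spare coordinate, or removes almost all of the state when $\lambda/D\ll\eta\ll\lambda$. A general extension of the guarantees for $\Lambda$Reg must therefore restrict unused directions and let the regularization weight grow with width.

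## References

- R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.
- F. Bellini, B. Klar, A. Müller, and E. Rosazza Gianin. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 2014.
- R. Das and P. Chaudhari. LeJEPA features are not isotropic, and should not be. arXiv:2611.31216, 2026.
- P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 1984.
- DreamJEPA: Scaling observation fidelity from traffic maps to cameras. arXiv:2612.37926, 2026.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.
- M. Kang, Y. Oh, S. Kim, and J. Lee. Anisotropic representations improve planning in JEPA world models. arXiv:2609.37441, 2026.
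- D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- L. Maes et al. LeWorldModel. Preprint, 2026.
- X. Zhang, Y. Guan, B. Zhang, H. Li, Y.-Q. Zhang, and S. E. Li. On the identifiability of controlled world models. arXiv:2607.22430, 2026.
- E. Zimmermann, H. Wiltzer, J. Szeto, D. Alvarez-Melis, and L. Mackey. KerJEPA: Kernel discrepancies for Euclidean self-supervised learning. arXiv:2512.19605, 2025.

# Appendix

## A Technical Preliminaries

### A.1 Admissible targets

Let $\kappa>1$. A target with $k$ equal small entries and $D-k$ entries that are $\kappa$ times larger has small entry

$$\frac{D}{\kappa D-(\kappa-1)k}\le\frac1\kappa+\frac kD.\tag{7}$$

The inequality holds at $k=0$ and $k=D$, and hence between them by convexity.

Conversely, put $b_\kappa=(1-1/\kappa)/2$, and suppose an admissible target has $k$ entries below $1-b_\kappa$. Then $k<D$ and $D\le k(1-b_\kappa)+(D-k)\kappa v_{\min}$. Therefore

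$$v_{\min}-\frac1\kappa\ge\frac{b_\kappa k}{\kappa D}.\tag{8}$$

The next lemma is the matrix form of the dual representation of an expectile (Bellini et al., 2014).

**Lemma 2 (Optimal target for a given error).** Let $E\succeq0$ be nonzero, with eigenvalues $e_i$. Then $\tau=\min_{L\in\mathcal S_{D,\kappa}}\langle LE\rangle>0$ is the unique zero of the strictly decreasing function

$$\chi(s)=\sum_i(e_i-s)_+-\kappa\sum_i(s-e_i)_+.$$

The minimizers are the normalizations of the matrices $I\preceq L_0\preceq\kappa I$ that equal $I$ on eigenspaces with $e_i>\tau$ and $\kappa I$ on eigenspaces with $e_i<\tau$.

*Proof.* The feasible $L$ are the matrices $L_0/\langle L_0\rangle$ with $I\preceq L_0\preceq\kappa I$, and $\langle LE\rangle=\operatorname{tr}(L_0E)/\operatorname{tr}L_0$.

In an eigenbasis of $E$, the minimum of $\operatorname{tr}(L_0(E-sI))$ is $\chi(s)$. It is attained exactly when $(L_0)_{ii}=1$ for $e_i>s$ and $(L_0)_{ii}=\kappa$ for $e_i<s$. Such an extreme diagonal entry makes its basis vector an eigenvector of $L_0$. Take $s$ to be the zero of $\chi$, which is positive because $\chi(0)>0$. ∎

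### A.2 The statistic near its minimum

Let $C\succeq0$ have eigenvalues $\sigma_i$, and work in an eigenbasis. Put $X=\omega^\top C\omega$ and $m=\langle C\rangle$. The fourth moments of the sphere give

$$\mathbb EX=m,\qquad\operatorname{Var}X=\frac{2\langle(C-mI)^2\rangle}{D+2}.\tag{9}$$

All derivatives of $r_N$ are bounded on $[0,\infty)$.

**Lemma 3 (Concentration and eigenvalue derivatives).** Along any sequence of covariances, in any dimensions, with $\mathcal R(C)\to r_N(q)$, we have $\mathbb E(X-q)^2\to0$. Moreover, for $i\ne j$,

$$\partial_{\sigma_i}\mathcal R-\partial_{\sigma_j}\mathcal R=\frac{2c_Nh_{ij}}{D(D+2)}(\sigma_i-\sigma_j),\qquad\max_{i\ne j}|h_{ij}-1|\to0.\tag{10}$$

*Proof.* Strict monotonicity of $r_N$ on each side of $q$ gives $X\to q$ in probability. Minkowski's inequality gives $\mathbb EX^2\le3m^2$ and $\mathbb EX^4\le105m^4$. By the Paley–Zygmund inequality, $\mathbb P(X\ge m/2)\ge1/12$, so $m$ is bounded. Thus $X$ is bounded in $L^4$ and converges in $L^2$.

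Apply the rotation generator $\omega_j\partial_i-\omega_i\partial_j$ to $r_N'(X)\omega_i\omega_j$. The result has mean zero, so

$$\mathbb E[r_N'(X)(\omega_i^2-\omega_j^2)]=2(\sigma_i-\sigma_j)\,\mathbb E[r_N''(X)\omega_i^2\omega_j^2].$$

The left side is the difference in (10). We have $\mathbb E\omega_i^2\omega_j^2=1/(D(D+2))$ and $\|\omega_i^2\omega_j^2\|_2\le3/(D(D+2))$. Cauchy–Schwarz therefore gives $|h_{ij}-1|\le3\|r_N'''\|_\infty\|X-q\|_2/c_N$. ∎

## B Reduction to an Isotropic Target

### B.1 Proof of Lemma 1

The case $k=D$ is orthogonal invariance, so let $k<D$. Put $\Omega(s)=\mathbb E\cos(s\omega_1)$, and let $\tilde u$ be an independent copy of $u$. The part of (1) that depends on $u$ is

$$\sum_jw_j\Big[(N-1)\,\mathbb E\,\Omega(t_j\|u-\tilde u\|)-2Ne^{-t_j^2/2}\,\mathbb E\,\Omega(t_j\|u\|)\Big].$$

The compression multiplies the norm of any fixed vector by $e^\vartheta$, where $(k/D)e^{2\vartheta}\sim\operatorname{Beta}(k/2,(D-k)/2)$. It suffices to prove

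$$\sup_{s\ge0}|\mathbb E\,\Omega(se^\vartheta)-\Omega(s)|\le6/k.\tag{11}$$

**Derivatives in logarithmic scale.** The density of $\log|\omega_1|$ is

$$\pi(y)\propto e^y(1-e^{2y})^n\,\mathbf 1_{y<0},\qquad n=(D-3)/2\ge4.$$

It is twice continuously differentiable on $\mathbb R$. With $T=e^{2y}/(1-e^{2y})$, we have $(\log\pi)''=-4nT(1+T)$.

Beta integrals give $\mathbb ET=1/(2n)$ and $\mathbb ET^2=3/(4n(n-1))$. Since $\int\pi''=0$,

$$\mathbb E[((\log\pi)')^2]=\mathbb E[-(\log\pi)'']=2+\frac3{n-1}\le3.$$

Hence $\|\pi'\|_1\le\sqrt3$ and $\|\pi''\|_1\le6$. Because $\Omega(se^x)=\int\cos(se^y)\pi(y-x)\,dy$, its first two derivatives in $x$ are bounded by $\sqrt3$ and $6$, uniformly in $s$.

**Moments of the scale.** Let $\psi$ be the digamma function. Then

$$2\,\mathbb E\vartheta=\psi(\tfrac k2)-\log\tfrac k2-\psi(\tfrac D2)+\log\tfrac D2,\qquad4\operatorname{Var}\vartheta=\psi'(\tfrac k2)-\psi'(\tfrac D2).$$

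The standard bounds $0<\log x-\psi(x)<1/x$ and $0<\psi'(x)<1/x+1/x^2$ give $|\mathbb E\vartheta|\le1/k$ and $\mathbb E\vartheta^2\le1/(2k)+2/k^2$.

Taylor's theorem bounds the left side of (11) by $(\sqrt3+3/2)/k+6/k^2$. This is at most $6/k$ for $k\ge3$. For $k\le2$, use $|\Omega|\le1$. ∎

### B.2 Proof of Theorem 1

**Optimal values.** For every pair,

$$\mathcal L(u,\Lambda)=\mathcal I_{v_0}(u)+\langle(\Lambda-v_0I)E\rangle.\tag{12}$$

The last term is nonnegative, which gives the lower bound.

For the upper bound, take a model with $\langle E\rangle\le e_0$ and a target whose $k$ smallest entries have mean $\bar v$. Let $J$ select those entries, and set $T=\sqrt{D/k}\,JO$. Since $\mathbb E_O[OEO^\top]=\langle E\rangle I$, Lemma 1 gives

$$\mathbb E_O\big[\langle\Lambda TET^\top\rangle+\lambda\mathcal R(Tu)\big]\le\mathcal I_{v_0}(u)+(\bar v-v_0)e_0+\lambda\epsilon_k.$$

Fix an $O$ for which the bracket satisfies this bound. For $s>0$, the matrix $T_s=T+s(I-J)O$ is invertible. Hence $T_su$, with the conjugated predictor, belongs to the class and has error matrix $T_sET_s^\top$.

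Its objective tends to the bracket as $s\downarrow0$, by bounded convergence in (1). Taking infima over the model, the target, and $k$ proves the upper bound.

**Near-optimal pairs.** By (12), an $\varepsilon$-optimal pair satisfies

$$\big[\mathcal I_{v_0}(u)-\inf\mathcal I_{v_0}\big]+\langle(\Lambda-v_0I)E\rangle\le\Delta+\varepsilon.$$

Both terms are nonnegative. This proves near-optimality of $u$. With the error floor, it also gives

$$\langle(\Lambda-v_0I)C\rangle\le\delta.\tag{13}$$

The difference in (3) equals $\|(\Lambda-v_0I)^{1/2}(u-u_g)\|^2$. Center both vectors at their common mean and use $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$. The expectation is then at most $4D\delta$. ∎

### B.3 Proof of Corollary 1

Put $k_0=\sqrt{18\lambda NwD/e_0}$ and $k=\min\{\lceil k_0\rceil,D\}$. By (7),

$$\Delta\le\frac{e_0(k_0+1)}D+\frac{18\lambda Nw}{k_0}\le9\sqrt{\frac{\lambda Nwe_0}D}+\frac{e_0}D.$$

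Let $\mathcal J=\{i:v_i<1-b_\kappa\}$. Equations (8) and (13) give $b_\kappa|\mathcal J|\langle C\rangle/(\kappa D)\le\delta$, which is $|\mathcal J|\le\theta D$.

Outside $\mathcal J$ we have $v_i\le(v_i-1/\kappa)/b_\kappa$. By (13), these coordinates of $z$ have total variance at most $D\delta/b_\kappa$. The total variance of $z$ is at least $D\langle C\rangle/\kappa$, so their share is at most $\theta$. ∎

## C Proof of Theorem 2

**Minimizers of the regularizer at rank at most $d$.** Let $\Pi$ be an orthogonal projection of rank $d$. By (9) and Taylor's theorem,

$$\mathcal R(qD\Pi/d)\le r_N(q)+q^2\|r_N''\|_\infty/d.$$

By Lemma 3, there is $d_0$ with the following property. For $D\ge d\ge d_0$, every $C$ satisfying this bound has $|\langle C\rangle-q|\le q/2$ and all $h_{ij}>0$. In particular, $\mathcal R$ attains its minimum on covariances of rank at most $d$, and the minimizers are nonzero.

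At a minimizer, choose $d$ eigendirections whose span contains its range. Their eigenvalues can vary freely in $[0,\infty)$. If $\sigma_j>0$, then $\partial_{\sigma_j}\mathcal R=0\le\partial_{\sigma_i}\mathcal R$ for every chosen $i$, and (10) gives $\sigma_i\ge\sigma_j$. Thus all $d$ eigenvalues are equal. Every minimizer of $B\mapsto\mathcal R(BB^\top)$ consequently has $B^\top B=\mu I_d$ for some $\mu>0$.

**Localization.** Let $\mathcal B$ be the compact set of these minimizers. Compare an optimum of (4), or of $\mathcal I_v$, with a fixed point of $\mathcal B$. The comparison bounds $\langle BRB^\top\rangle$ uniformly in $\eta$ and shows that the regularizer gap is $O(\eta)$. The optima of both objectives therefore approach $\mathcal B$ as $\eta\downarrow0$.

On $\mathcal B$, the matrix $BRB^\top$ has eigenvalues $\mu r_1,\dots,\mu r_d$ and $D-d$ zeros. In Lemma 2,

$$\chi(\mu r_1)=\mu\Big[\sum_i(r_i-r_1)-\kappa(D-d)r_1\Big].$$

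**Above the width threshold.** Under (6), we have $0<\tau<\mu r_1$. By continuity, $\tau$ lies below all $d$ nonzero eigenvalues throughout a neighborhood of $\mathcal B$.

In this neighborhood, optimize (4) over the target and over left rotations of $B$, which leave the regularizer unchanged. By Lemma 2, the optimal target equals $v$ on the range of $B$ and $\kappa v$ on its orthogonal complement. The resulting value is exactly $\mathcal I_v$.

For small $\eta$, the two objectives thus have the same minimizing $B$ up to rotation. Their metrics are related by

$$M=\Sigma^{-1/2}B^\top\Lambda B\Sigma^{-1/2}=v\,\Sigma^{-1/2}B^\top B\Sigma^{-1/2}.$$

Localization gives the stated limit.

**Below the width threshold.** If (6) is strictly reversed, then $\chi(\mu r_1)>0$ and $r_1<r_d$, so $\chi(\mu r_d)<0$. Hence $\mu r_1<\tau<\mu r_d$.

At any limit point $(B,\Lambda)$ of optima, the target is still optimal for $BRB^\top$. By Lemma 2, the range of $B$ contains eigenvectors of $\Lambda$ whose eigenvalues have ratio $\kappa$. Since $B^\top B=\mu I_d$, the matrix $B^\top\Lambda B$ is not scalar. ∎

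## D Square Encoders in Growing Dimension

### D.1 A quadratic reduction

Put $t=\eta/\lambda$, $Y=L^{1/2}RL^{1/2}$, and $C=L^{-1/2}KL^{-1/2}$. The standardized covariance is $OCO^\top$. Dividing (4) by $\lambda$ gives

$$F(C,L)=t\langle CY\rangle+\mathcal R(C),\qquad C\succeq0,\quad L\in\mathcal S_{D,\kappa}.$$

Every such pair is realized by choosing $O$ to diagonalize $L$. Also, $\operatorname{rank}A=\operatorname{rank}C$.

For $0\le y_0\le\lambda_{\min}(R)/\kappa$, define

$$\Phi(S,L)=\beta\langle S(Y-y_0I)\rangle+\langle(S-I)^2\rangle,\qquad S\succeq0,\quad\langle S\rangle=1.$$

Both terms are nonnegative because $L\succeq I/\kappa$.

**Lemma 4 (Structure of global minimizers).** In the joint limit, let $(C,L)$ minimize $F$. Then $m=\langle C\rangle\to q$, and $S=C/m$ has the following properties.

**(i)** It commutes with $Y$. In a common eigenbasis, their eigenvalues satisfy

$$s_j>0\quad\Longrightarrow\quad(1+o(1))(s_j-s_i)\le\tfrac\beta2(y_i-y_j),\tag{14}$$

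with equality if $s_i>0$. The $o(1)$ is uniform in $i,j$.

**(ii)** We have $\Phi(S,L)\le(1+o(1))\min\Phi$, and

$$\min F-\min_{s\ge0}\,[ty_0s+r_N(s)]=(1+o(1))\,\frac{c_Nq^2}D\min\Phi.\tag{15}$$

*Proof.* Comparison with $(qI,I)$ gives $\mathcal R(C)-r_N(q)=O(t)$. Thus Lemma 3 applies and $m\to q$.

*Part (i).* Rotating $C$ leaves $\mathcal R$ unchanged. Stationarity of $\langle CY\rangle$ under rotations gives $CY=YC$.

The derivative $\partial_{\sigma_i}F=ty_i/D+\partial_{\sigma_i}\mathcal R$ is nonnegative, and it vanishes when $\sigma_i>0$. Subtracting two such derivatives and using (10) gives (14).

*Part (ii).* Let $q_t$ minimize $\varphi(s)=ty_0s+r_N(s)$. Then $q_t\to q$, and eventually $\varphi'(q_t)=0$.

Gaussian hypercontractivity states that a polynomial $p$ of degree at most two in Gaussian variables satisfies $\|p\|_3\le2\|p\|_2$ (Janson, 1997, Chapter 5). The radius and direction of a standard Gaussian vector are independent, so the same inequality holds for quadratic forms in $\omega$.

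Apply it to $X-q_t=\omega^\top(C-q_tI)\omega$. Whenever $\|X-q_t\|_2\to0$, the cubic Taylor remainder of $\varphi$ is $o(\|X-q_t\|_2^2)$. By (9),

$$F(mS,L)-\varphi(q_t)=tm\langle S(Y-y_0I)\rangle+(1+o(1))\frac{c_N}2\Big[(m-q_t)^2+\frac{2m^2\langle(S-I)^2\rangle}{D+2}\Big].$$

Since $tq=\beta c_Nq^2/D$, the value at a minimizer of $F$ is at least $(1-o(1))(c_Nq^2/D)\Phi(S,L)$.

Conversely, let $(S_*,L_*)$ minimize $\Phi$. Then $\langle(S_*-I)^2\rangle\le\Phi(I,I)=O(\beta)=o(D)$. The expansion therefore applies to $(q_tS_*,L_*)$ and gives the matching upper bound. ∎

### D.2 Proof of Theorem 3

Take $y_0=0$ throughout.

**Part (a).** The $y_i$ are bounded, so (14) gives $\max_is_i-\min_is_i=O(\beta)$. Hence $\|C-qI\|_{\rm op}\to0$. This proves invertibility and $\|K-qL\|_{\rm op}\to0$.

Lemma 4(ii) gives $\langle SY\rangle\le(1+o(1))\min_{L'}\langle L'R\rangle$. The left side equals $\langle LR\rangle+o(1)$, which proves the remaining claim.

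**Part (b): a variance inequality.** Put $\bar y=\langle Y\rangle$ and $V=\langle(Y-\bar yI)^2\rangle$. Completing the square gives

$$\Phi=\beta\bar y-\tfrac{\beta^2}4V+\Big\langle\big(S-I+\tfrac\beta2(Y-\bar yI)\big)^2\Big\rangle.\tag{16}$$

We claim that every feasible $L$ satisfies

$$\rho V/Z\le\bar y-1.\tag{17}$$

Put $g=c-1$ and write $L=(I+gQ)/Z'$ with $0\preceq Q\preceq I$. Define

$$a=\langle P(I-Q)\rangle\in[0,\rho],\qquad b=\langle(I-P)Q\rangle\ge0.$$

Then $Z'=Z+g(b-a)\in[1,c]$. The matrix $Y$ has the same eigenvalues as

$$\Sigma^{-1/2}L\Sigma^{-1/2}=\frac Z{Z'}(I+gG),\qquad G=(I+gP)^{-1/2}(Q-P)(I+gP)^{-1/2}.$$

Since $\langle G\rangle=b-a/c$,

$$\bar y-1=\frac{g^2}{Z'}\Big(\rho b+\frac{(1-\rho)a}c\Big).\tag{18}$$

Split $Q-P$ into blocks $U_{ij}$ along the range and kernel of $P$. The inequalities $(I-Q)^2\preceq I-Q$ and $Q^2\preceq Q$ give

$$\|U_{11}\|_F^2+\|U_{12}\|_F^2\le aD,\qquad\|U_{22}\|_F^2+\|U_{12}\|_F^2\le bD.\tag{19}$$

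We have $\operatorname{tr}G^2=c^{-2}\|U_{11}\|_F^2+2c^{-1}\|U_{12}\|_F^2+\|U_{22}\|_F^2$ and $2/c\le1+c^{-2}$. Therefore

$$V\le(Z/Z')^2g^2(b+a/c^2).$$

By (18), it suffices to show that

$$\frac{Za}{c^2}\big[c(1-\rho)-\rho\big]+g(b-a)\Big(\rho b+\frac{(1-\rho)a}c\Big)\ge0.$$

The first term is at least $Zag/(2c^2)$ because $\rho\le1/2$. The minimum of the second term over real $b$ is $-ga^2Z^2/(4\rho c^2)$. This is at least $-Zag/(2c^2)$ because $a\le\rho$ and $Z\le2$. Thus (17) holds.

**Below the threshold.** Since $\Phi(I,\Sigma)=\beta$, Lemma 4(ii), (16), and (17) give

$$\beta(1-\beta/\beta_c)(\bar y-1)+\Big\langle\big(S-I+\tfrac\beta2(Y-\bar yI)\big)^2\Big\rangle\le o(1).$$

Both terms are eventually nonnegative. Hence $\bar y\to1$, $V\to0$, and $\langle(S-I)^2\rangle\to0$.

By (18), $a,b\to0$, and (19) then gives $\langle(L-\Sigma)^2\rangle\to0$. Finally, $M=m\Sigma^{-1/2}L^{1/2}SL^{1/2}\Sigma^{-1/2}$, where $L$ and $\Sigma^{-1}$ have bounded operator norm. It follows that $\langle(M-qI)^2\rangle\to0$.

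**Above the threshold.** Take $Q=P+P'$, where $P'$ is a projection of rank $bD$ orthogonal to $P$. Let $S$ equal $s=2/Z-1\in[0,1)$ on the range of $P'$ and $(1-bs)/(1-b)$ on its complement. Then

$$\Phi=\beta\,\frac{Z(1+gbs)}{Z+gb}+\frac{b(1-s)^2}{1-b}=\beta+\frac{\rho g^2}Z(\beta_c-\beta)\,b+O(b^2).$$

A small fixed $b$, with $bD$ rounded to an integer, gives $\limsup\min\Phi<\beta_\infty$.

If $\langle(L-\Sigma)^2\rangle\to0$ along a subsequence of optima, then $\bar y\to1$ and $V\to0$. Equation (16) would give $\Phi\ge\beta_\infty-o(1)$, contradicting Lemma 4(ii). ∎

### D.3 Proof of Theorem 4

**Part (a).** The smallest eigenvalue of $R$ is $r_1=Z/c$, and $R=r_1I$ on the range of $P$. Take $y_0=r_1/\kappa$.

Put $k=\lceil D/\sqrt\beta\rceil$. Since $\beta\to\infty$ and $\beta=o(D)$, we have $k\to\infty$ and eventually $k\le\rho D$. Place the small entries of the target in (7) on a $k$-dimensional subspace of the range of $P$. Let $S$ equal $D/k$ there and zero on the complement. This gives

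$$\min\Phi\le\beta r_1k/D+D/k=O(\sqrt\beta).$$

By Lemma 4(ii), every optimum therefore satisfies

$$\sum_j\frac{s_j}D\big[s_j+\beta(y_j-y_0)\big]=\Phi+1=O(\sqrt\beta).\tag{20}$$

In particular, Cauchy–Schwarz gives $\operatorname{rank}S\ge D/\langle S^2\rangle=\Omega(D/\sqrt\beta)$.

For the upper bound, the weights $s_j/D$ in (20) sum to one. Some $j$ with $s_j>0$ thus has $s_j=O(\sqrt\beta)$ and $y_j-y_0=O(\beta^{-1/2})$. The equality case of (14) gives

$$y_i\le y_0+O(\beta^{-1/2})\qquad\text{whenever }s_i>0.$$

Eventually all these $y_i$ lie below $r_1(1-b_\kappa)$. Since $Y\succeq r_1L$, at least $\operatorname{rank}S$ eigenvalues of $L$ lie below $1-b_\kappa$. The same matrix inequality gives $v_{\min}-1/\kappa=O(\beta^{-1/2})$. Equation (8) now yields $\operatorname{rank}S=O(D/\sqrt\beta)$.

**Part (b): two levels.** Here $Y=L$, so $y_i=v_i$. For the optimal $C$, the matrix $L$ minimizes $\langle LC\rangle$. Let $\tau>0$ be the threshold of Lemma 2.

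No eigenvalue $\sigma_i$ equals $\tau$. Otherwise we could vary the corresponding entry of $L_0$ within $[1,\kappa]$. This would give another global minimizer with the same $C$ and a different $v_i$. But $tv_i/D+\partial_{\sigma_i}\mathcal R(C)=0$ determines $v_i$.

Since $\tau$ is a weighted mean of the $\sigma_i$, eigenvalues occur on both sides of it. Hence $L$ has exactly two eigenvalues. If $x$ is the fraction of small ones, they are

$$v_-=\frac1{\kappa-(\kappa-1)x},\qquad v_+=\kappa v_-.$$

By (14), $S$ is scalar on each of the two eigenspaces. Call its values $s_-$ and $s_+$, so that $s_->s_+\ge0$.

**Finite $\zeta_\infty$.** Take $y_0=0$ and minimize $\Phi$ over $s_+\ge0$ at fixed $x$. By (16), the unconstrained minimizer is $1-\beta(v_+-1)/2$. It is positive exactly when

$$x<x_0:=\frac\kappa{\kappa-1+\zeta/2}.$$

The minimum is the following continuous function on $[0,1]$:

$$\Psi(x)=\begin{cases}\beta-\dfrac{\zeta^2x(1-x)}{4\,(x+\kappa(1-x))^2},&x\le x_0,\\[3mm]\dfrac\beta{\kappa-(\kappa-1)x}+\dfrac1x-1,&x\ge x_0.\end{cases}$$

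Each expression strictly decreases and then strictly increases. Their respective turning points are

$$x_1=\frac\kappa{\kappa+1},\qquad x_2=\frac\kappa{\kappa-1+\sqrt\zeta}.$$

If $\zeta<4$, then $x_1<x_2<x_0$, and $x_1$ is the unique minimizer of $\Psi$. If $\zeta>4$, then $x_0<x_2<x_1$, and the unique minimizer is $x_2$. Lemma 4(ii) and continuity in $(x,\beta)$ show that the optimal fractions converge to the corresponding point at $\zeta_\infty$.

It remains to decide whether $s_+$ is exactly zero. Equation (14) gives

$$(1+o(1))(s_--s_+)\le\frac\zeta{2(\kappa-(\kappa-1)x)},$$

with equality if $s_+>0$. The right side is smaller than $1/x$ for $x<x_0$ and larger for $x>x_0$. On the other hand, $s_--s_+\le1/x$, with equality when $s_+=0$.

The limiting fraction differs from the limit of $x_0$. Thus eventually $s_+>0$ when $\zeta_\infty<4$, and $s_+=0$ when $\zeta_\infty>4$.

**Infinite $\zeta_\infty$.** Take $y_0=1/\kappa$. The proof of part (a) shows that every used direction has $v_i<1<v_+$. Hence $s_+=0$ and $x=\Theta(\beta^{-1/2})$. For such pairs,

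$$\Phi=(1+o(1))\Big(\frac{\zeta x}{\kappa^2}+\frac1x\Big).$$

Comparison with $xD=\lceil\kappa D/\sqrt\zeta\rceil$ and Lemma 4(ii) give

$$x=(1+o(1))\,\kappa/\sqrt\zeta,\qquad\min\Phi=(1+o(1))\,2\sqrt\zeta/\kappa.\tag{21}$$

In both collapsed cases, $M=L^{1/2}CL^{1/2}$ is a multiple of the projection onto the small eigenspace of $L$. Also, $AA^\top=OMO^\top$ vanishes on the large eigenspace of $\Lambda=OLO^\top$. The corresponding rows of $A$ are therefore zero.

**Part (c).** With $y_0=1/\kappa$, we have $\mathcal I_{1/\kappa}=\lambda\,\mathbb E\varphi(X)$. Its minimum is $\lambda\varphi(q_t)$, attained at $C=q_tI$ with prediction loss $\eta q_t$. Substituting (21) into (15) and multiplying by $\lambda$ gives the stated gap. ∎

### D.4 Proof of Corollary 2

Process noise adds the same cost to every open-loop plan, so regret depends only on the terminal mean $\mu$. Let $\Pi$ project onto the row space of $A\Sigma^{1/2}$. If $\mu$ depends only on $Ax_g$ and independent randomness, then

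$$\mathbb E\|\mu-x_g\|^2\ge\operatorname{tr}\operatorname{Cov}(x_g\mid Ax_g)=\operatorname{tr}(\Sigma(I-\Pi))\ge D-c\operatorname{rank}A.$$

The zero plan has $\mathbb E\|x_g\|^2=D$. By Theorem 4(a), the planner's expected regret is at least $G_0-O(D/\sqrt\beta)$.

Since $\Sigma$ has bounded operator norm, $\|x_g\|^2/D\to1$ in probability. Consequently,

$$D\ge G_0=\mathbb E\big[\|x_g\|^2-(\|x_g\|-\ell)_+^2\big]\ge\mathbb E\min\{\|x_g\|,\ell\}^2=\Omega(D).$$

This proves the lower bound.

Lemma 4 also applies with $\kappa=1$. For isotropic training with $c=1$, we have $Y=I$, and (14) forces $S=I$. Thus $M=mI$ with $m>0$, and the latent and task costs have the same minimizers. ∎
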